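# Selection of distributed data for learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that learns from samples held by $n$ separate nodes. Each node decides once, from its own sample and the agent's feedback, whether to transmit. Nothing is revealed about a withheld sample except that it was withheld. We ask how many samples must be sent in order to learn as well as if all had been sent.

For every bounded metric loss and every model class of pseudo-dimension $v$, we give a one-pass protocol with expected excess risk $O(\sqrt{L^*v/n}+v/n)$, where $L^*$ is the unknown risk of the best model. This is the optimal rate for a learner that sees all the data, with no extra logarithm. The protocol transmits $O(L^*n+v\log^2(2n/v))$ samples in expectation, and $O(v\log(2n/v))$ when $L^*=0$.

Lower bounds against all adaptive selection rules show that the term $L^*n$ is necessary for every binary class of VC dimension at least two, and that the noiseless bound is optimal in the worst case. For each such binary class we obtain the minimax risk, up to universal constants, at every transmission budget above $Cv\log^2(2n/v)$. The savings can disappear if the agent must output a member of the class.

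## I. Introduction

Suppose that sensors observe labeled examples and that a server wants to train a predictor from them. The uplink is expensive, so each sensor should speak only when its example matters. The sensor cannot compare its example with those of the other sensors, and the server cannot inspect an example before paying for it. How much of the data can be left unsent at no statistical cost?

Hanna, Ezzeldin, Fragouli and Diggavi [1] posed this question as an online analogue of finding support vectors. They proposed to transmit a sample when its loss exceeds a threshold, and proved that small enough thresholds preserve the convergence rate of stochastic gradient descent. Their theorem does not bound the number of transmitted samples.

We show that, for metric losses, **the fraction of the data that must be sent is of the order of the best achievable risk**. Sending the mistakes of a good model has this cost, but it does not suffice. To evaluate a change to the model, the agent must also know how many correct predictions the change would spoil, and those samples are the withheld ones. Our protocol finds a region of probability roughly $L^*$ outside of which changing the model is unprofitable. It then collects all the data in that region.

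Our main contributions are:

- We give a protocol, $\mathtt{OPSel}$, that attains the optimal full-data rate for every bounded metric loss (Theorem 1). This covers binary and multiclass classification, regression with absolute error, and structured prediction. The protocol does not need to know $L^*$.
- We determine the trade-off between risk, observed samples and transmitted samples for every binary class of VC dimension at least two, once the budget exceeds $Cv\log^2(2n/v)$ (Corollary 1).
- Without noise, we show that risk $\varepsilon$ is attained with $O(v/\varepsilon)$ nodes and $O(v\log(1/\varepsilon))$ transmissions. In the worst case no rule transmits fewer, however many silent nodes it uses (Theorem 2(ii)).
- We show that an agent confined to the model class can need $1/L^*$ times more transmissions (Theorem 2(iii)).

**Related work:** Loss-based selection is also used to save computation in neural network training [2].

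The closest theoretical work is that of Balcan and Hanneke [3]. For a fixed number of labels, they show that $\widetilde\Theta(v{L^*}^2/\varepsilon^2)$ class-conditional queries are necessary and sufficient for excess risk $\varepsilon\le L^*/2$. Their learner sees the features of *every* sample for free, and it uses them both to build a cover of the class and to compare models. In our setting this would require every node to transmit.

Without noise, boosting by filtering [4] learns from $v\,\mathrm{polylog}(1/\varepsilon)$ selected examples; see also [5]. With noise, distributed protocols for a few parties with large local datasets reach risk $O(L^*)+\varepsilon$ [6], [7], or minimize the empirical error [8]. These guarantees do not give the optimal excess risk. A separation between proper and improper learning in the two-party model appears in [9].

When all data are available, the rate $\sqrt{L^*v/n}+v/n$ for binary classes was obtained up to a polylogarithmic factor in the second term by Hanneke, Larsen and Zhivotovskiy [10]. Mathiasen, Qian and Zhivotovskiy [11] recently removed that factor. We do not use their theorems.

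Our proof builds on several known ideas:

- treating a small disputed region separately [10], [12], [13];
- the analysis of intersecting independent fits [14];
- boosting with capped weights [15], and the Winnow algorithm [16];
- listing fits to all labelings of a sample [17];
- the exponential mechanism and its stability [18], [19].

**Notations:** We write $[b]=\{1,\dots,b\}$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $\asymp$ means that this holds in both directions. The total mass of a measure $\mu$ is $|\mu|$, and $aP$ is the measure with density $a$ with respect to $P$. Samples are multisets. All quantities are assumed measurable.

## II. Setup

Let $(\mathcal Y,\mathrm{dist})$ be a metric space of diameter at most one. Node $i\in[n]$ holds $z_i=(x_i,y_i)\in\mathcal Z=\mathcal X\times\mathcal Y$. The samples are independent with an unknown law $P$. A model $h:\mathcal X\to\mathcal Y$ has loss and risk
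$$\ell(h,z)=\mathrm{dist}(h(x),y),\qquad L(h)=\mathbb E\,\ell(h,z).$$
The agent competes with $L^*=\inf_{h\in\mathcal H}L(h)$ for a known class $\mathcal H$.

**Assumption on the class.** The sets $\{(z,t)\in\mathcal Z\times\mathbb R:t<\ell(h,z)\}$, $h\in\mathcal H$, have VC dimension at most $v$, where $v\ge1$. This is the pseudo-dimension of the loss class. For the zero-one loss it is the VC dimension of a binary class, and the graph dimension of a multiclass one.

**Selection protocols.** Before node $i$ acts, the agent announces a rule $a_i:\mathcal Z\to[0,1]$. The rule may depend on the agent's randomness, on the samples received, and on which nodes were silent. The node transmits $z_i$ with probability $a_i(z_i)$ and is never contacted again. At the end, the agent outputs a model $\widehat f$, which need not lie in $\mathcal H$.

The cost is the number $N_{\rm tx}$ of transmitted samples. As in [1], silence, the downlink and computation at the agent are free.

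**Random thresholds.** Our protocol draws an independent uniform threshold $t_i\in(0,1)$ for each node. We regard $\zeta_i=(z_i,t_i)$ as the sample, and also write $P$ for its law and its marginals. Then
$$L(h)=P(E_h),\qquad\text{where } E_h=\{(z,t):t<\ell(h,z)\}.$$

To *collect from $m$ nodes at rate $a$* means to apply the rule $a(\zeta)$ to $m$ new nodes. The result consists of $m$ independent draws from the sub-probability measure $\mu=aP$, each draw being blank with probability $1-|\mu|$. We write $S\sim\mu^m$ for the nonblank draws.

## III. Preliminaries and motivation

### A. Learning from all the data

Let $\mathcal P_\eta$ be the set of distributions with $L^*\le\eta$, where $\eta\le1/4$. For every binary class of VC dimension $v\ge2$ and every $n\ge v$, each learner has expected excess risk
$$\gtrsim\sqrt{\eta v/n}+v/n\tag{1}$$
for some $P\in\mathcal P_\eta$ [20, Ch. 14]. This is the rate we want to retain.

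We use two standard facts about a family of sets of VC dimension at most $v$, restricted to $N$ points $\omega_1,\dots,\omega_N$. By Sauer's lemma, it has at most $(e(1+N/v))^v$ traces. By Dudley's entropy bound [21], for independent uniform signs $\sigma_i$,
$$\mathbb E\sup_A\Big|\sum_{i\le N}\sigma_i\mathbf 1_A(\omega_i)\Big|\lesssim\sqrt{vN}.\tag{2}$$

### B. The obvious selection rules are not enough

*Example 1 (sending the mistakes of a fixed model).* Let $f\equiv0$ and $h=\mathbf 1_A$. Suppose that the examples labeled 1 have mass $\eta$ and lie in $A$. The examples labeled 0 may put mass $\eta/2$ or $2\eta$ on $A$. The mistakes of $f$ have the same law in both cases, but $h$ is better in the first case and worse in the second. Some low-loss samples must therefore be sent.

*Example 2 (sending where good models disagree).* Let $x$ be uniform on $[M]$, let every label be 0, and let $\mathcal H$ consist of the indicators of single points. All models are optimal, with risk $1/M$, and at every point two of them disagree. The rule thus sends everything. The remedy is to output the zero model, which lies outside the class.

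### C. Two tools

Both lemmas are proved in Appendix A. Part (i) of the first is an offset symmetrization bound in the style of [22], and part (ii) adapts the argument of [14].

**Lemma 1.** *Let $\mathcal C$ have VC dimension at most $v$, and let $S\sim\mu^m$.*

*(i) For every $\alpha\in(0,1)$,*
$$\mathbb E\sup_{A\in\mathcal C}\big(m\mu(A)-2|A\cap S|\big)\le3v\ln\Big(e+\frac{2em|\mu|}v\Big)\le6\alpha m|\mu|+3v\ln\frac e\alpha.$$

*(ii) Let $A$ be a random member of $\mathcal C$, jointly distributed with $S$ in any way, and let $A'$ be an independent copy of $A$. Then*
$$m\,\mathbb E\mu(A\cap A')\lesssim\mathbb E|A\cap S|+v.$$

Given sets $U_1,\dots,U_T$, define
$$u_s=\sum_{s'<s}\mathbf 1_{U_{s'}}-\frac{T+s-1}8,\qquad w_s=\min\{1,2^{u_s}\}.\tag{3}$$
Let $\mathrm{Maj}(U_1,\dots,U_T)$ be the set of points that lie in at least $T/2$ of the sets.

**Lemma 2.** *For every probability measure $P$,*
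$$\frac T4P\big(\mathrm{Maj}(U_1,\dots,U_T)\big)+\frac1{16}\sum_{s=1}^T|w_sP|\le2\cdot2^{-T/8}+2\sum_{s=1}^T(w_sP)(U_s).$$

## IV. One-pass selection ($\mathtt{OPSel}$)

**Theorem 1.** *For every metric loss and class as in Section II, and every $n\ge v$, there is a selection protocol such that, for every $P$,*
$$\mathbb E L(\widehat f)-L^*\lesssim\sqrt{\frac{L^*v}n}+\frac vn,$$
$$\mathbb EN_{\rm tx}\lesssim L^*n+\big(v+\sqrt{L^*nv}\big)\log\frac{2n}v\lesssim L^*n+v\log^2\frac{2n}v.$$

Table I restates the bounds in terms of a target excess risk.

**Table I.** Cost of excess risk $\varepsilon$ on $\mathcal P_\eta$, for worst-case binary classes and small $\varepsilon$.

| Method | Nodes | Transmitted |
|---|---|---|
| All data [11] | $O(v(\eta+\varepsilon)/\varepsilon^2)$ | every sample |
| Class-conditional queries [3] | $\widetilde O(v(\eta+\varepsilon)/\varepsilon^2)$ | every feature vector, and $\widetilde O(v(1+\eta^2/\varepsilon^2))$ query answers |
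| $\mathtt{OPSel}$ | $O(v(\eta+\varepsilon)/\varepsilon^2)$ | $O\big(v(1+\frac\eta\varepsilon)(\frac\eta\varepsilon+\log\frac1\varepsilon)\big)$ samples |
| Lower bounds, (1) and Theorem 2 | $\Omega(v(\eta+\varepsilon)/\varepsilon^2)$ | $\Omega\big(v(\frac{\eta^2}{\varepsilon^2}+\log\frac1\varepsilon)\big)$ samples |

The theorem is trivial when $n/v$ is bounded, so assume that $n/v$ exceeds a large constant. Put $T=\lceil8\log_2(2n/v)\rceil$, and let $m$ be the largest multiple of $T$ with $21m\le n$. Then $m\asymp n$ and $2\cdot2^{-T/8}\le v/m$.

Algorithm 1 uses $21m$ nodes. Its subroutines are described below, and the proof of Theorem 1 is completed in Appendix E.

> **Algorithm 1** $\mathtt{OPSel}$
>
> 1. $f\leftarrow\mathtt{Pilot}$.
> 2. Collect $S_a$ from $m$ nodes at rate $\mathbf 1\{t<8\ell(f,z)\}$. Set $\kappa=\sqrt{1+|S_a|/v}$.
> 3. $G_1\leftarrow\mathtt{Cover}$.
> 4. $G_2\leftarrow\mathtt{Prune}\big(G_1,\mathtt{Cand}(\mathbf 1_{G_1},m),1,\kappa^{-1}\big)$.
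> 5. $\mathcal A\leftarrow\mathtt{List}(G_2)$.
> 6. $G_3\leftarrow\mathtt{Prune}(G_2,\mathcal A,\kappa^{-1/2},\kappa^{-1})$, then $R\leftarrow\mathtt{Prune}(G_3,\mathcal A,\kappa^{-1/2},\kappa^{-1/2})$.
> 7. Output $\widehat f\leftarrow\mathtt{Fit}(R)$.

### A. A first model [$\mathtt{Pilot}$]

We combine predictions by the metric median [23]. For each of $b_1,\dots,b_T\in\mathcal Y$, take the smallest closed ball around it that contains more than half of the list. The *median* is the center of a ball of least radius among these.

Given a stored sample $S_0$, the procedure $\mathtt{Boost}(S_0)$ runs $T$ rounds. In round $s$ it collects $S_s$ from $m/T$ nodes at the rate $w_s$ of (3). It then chooses
$$h_s\in\arg\min_{h\in\mathcal H}\big(|E_h\cap S_0|+T\,|E_h\cap S_s|\big)$$
and sets $U_s=E_{h_s}$. It returns the pointwise median of $h_1,\dots,h_T$.

$\mathtt{Pilot}$ has four steps.

1. Set $g_0=\mathtt{Boost}(\emptyset)$.
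2. Twice, independently, collect $S_0$ from $m$ nodes at rate $\mathbf 1_{E_{g_0}}$ and run $\mathtt{Boost}(S_0)$. Call the results $g_1$ and $g_2$.
3. Let $Q=E_{g_0}\cup E_{g_1}\cup E_{g_2}$. Three times, collect $S$ from $m$ nodes at rate $\mathbf 1_Q$ and minimize $|E_h\cap S|$ over $\mathcal H$. Let $g_3$ be the median of the three minimizers.
4. Let $\Delta(x)$ be the diameter of $\{g_0(x),g_1(x),g_2(x)\}$. Set $f(x)=g_3(x)$ if $\mathrm{dist}(g_3(x),g_0(x))\le2\Delta(x)$, and $f(x)=g_0(x)$ otherwise.

Throughout the protocol, ties are broken by fixed rules.

**Lemma 3.** *$\mathtt{Pilot}$ satisfies $\mathbb EL(f)\lesssim L^*+v/m$, and it transmits $O(mL^*+vT)$ samples in expectation.*

The proof is in Appendix B.

**Remark 1 (Low noise).** If $L^*\lesssim v/n$, then $\mathtt{Pilot}$ alone achieves Theorem 1. It solves $3T+3$ weighted empirical minimization problems. A node only compares the losses of $O(T)$ models with a threshold, so it needs only forward passes, as in [1].

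### B. Covering the correctable losses [$\mathtt{Cover}$]

From now on, condition on $f$, add it to $\mathcal H$, and write $v$ for $v+1$. Let $d_h(x)$ be $\mathrm{dist}(h(x),f(x))$ rounded up to the grid $\{0\}\cup\{2^{-j}:j\ge0\}$. On $\Omega=\mathcal X\times(0,1)$, define
$$A_h=\{(x,t):t<d_h(x)\},\qquad\mathcal C=\{A_h:h\in\mathcal H\}.$$
If $t'$ is $t$ rounded down to the grid, then $(x,t)\in A_h$ exactly when $t'<\ell(h,(x,f(x)))$. Hence $\mathcal C$ has VC dimension at most $v$.

Call a sample *positive* if $t<8\ell(f,z)$, and *negative* otherwise. Split the law of $\omega=(x,t)$ accordingly as $P=\gamma+\delta$, where $\gamma$ is the positive part. Put
$$\lambda=|\gamma|,\qquad\Gamma=\gamma-\delta/8.$$
Then $L(f)\le\lambda\le8L(f)$. The signed measure $\Gamma$ will bound the profit that is available from changing $f$.

For the analysis, fix any $h^*\in\mathcal H$ with $L(h^*)\le L(f)$, and let $A^*=A_{h^*}$. The triangle inequality gives $P(A^*)\le4\lambda$. Let $\mathcal B$ be the set of traces of $\mathcal C$ on $S_a$, and let $B^*$ be the trace of $A^*$. Define
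$$\xi=\sup\{\gamma(A^*\setminus A):A\in\mathcal C\text{ has trace }B^*\},\qquad V=v+m\lambda/\kappa^2.$$
The protocol does not use $h^*$, $\xi$ or $V$. By Sauer's lemma and the definitions,
$$\ln|\mathcal B|\le v\ln(e\kappa^2)\le2\kappa v,\qquad v\le V,\qquad m\lambda\le\kappa^2V.\tag{4}$$
In the rest of this section, expectations are also conditional on $S_a$.

**Candidate sets.** Given $w:\Omega\to[0,1]$, the procedure $\mathtt{Cand}(w,m')$ collects two samples $S,S'$, each from $m'$ nodes at rate $w/\kappa$. For $B\in\mathcal B$, let $A_B(S)$ minimize $|A\cap S|$ among the sets of $\mathcal C$ with trace $B$ on $S_a$. The output is the list
$$C_B=A_B(S)\cap A_B(S'),\qquad B\in\mathcal B.$$
Since $A^*$ competes in the minimization for $B^*$, the definition of $\xi$ and Lemma 1(ii) give
$$\gamma(A^*\setminus C_{B^*})\le2\xi,\qquad\mathbb E(wP)(C_{B^*})\lesssim\lambda+\kappa v/m'.\tag{5}$$

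**The procedure.** $\mathtt{Cover}$ keeps a weight $\theta_B$ for each $B\in\mathcal B$, initially $1/|\mathcal B|$. The candidate sets are rebuilt in each round, but the weights carry over. Put $\beta=\kappa/(2(\kappa+T))$.

In round $s\in[T]$, compute $w_s$ from (3) and call $\mathtt{Cand}(w_s,m/T)$. Then visit $m/T$ nodes one at a time. At each node, the *current set* is
$$U=\Big\{\omega:\sum_{B:\,\omega\in C_B}\theta_B\ge1\Big\},$$
and the node acts as follows.

- *Promotion.* If the sample is positive and $\omega\notin U$, it is transmitted. Each $\theta_B$ with $\omega\in C_B$ is doubled.
- *Demotion.* If $\omega\in U$, the sample is transmitted with probability $w_s(\omega)/\kappa$. If it is, each $\theta_B$ with $\omega\in C_B$ is multiplied by $1-\beta$.
- In all other cases the node is silent.

Let $U_s$ be the current set of a uniformly chosen node of round $s$. The output is $G_1=\mathrm{Maj}(U_1,\dots,U_T)$.

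**Lemma 4.** *$\mathtt{Cover}$ transmits $O(\kappa(\kappa+T)V)$ samples in expectation, and*
$$m\,\mathbb EP(G_1)\lesssim\kappa^2(\kappa+T)V,\qquad m\,\mathbb E\gamma(A^*\setminus G_1)\lesssim m\xi+\kappa V.$$

The proof is in Appendix C.

### C. Discarding unprofitable parts [$\mathtt{Prune}$]

The region $G_1$ is still too large to be collected in full. We shrink it with a randomized choice, which is stable enough to prevent overfitting.

$\mathtt{Prune}(G,\mathcal A,p_+,p_-)$ takes a region $G$, a list $\mathcal A=(A_1,\dots,A_N)$ and rates $0<p_-\le p_+\le1$. From $m$ nodes it collects the positive samples in $G$ at rate $p_+$, and the negative samples in $G$ at rate $p_-$. Call these $S^+$ and $S^-$. For $I\subseteq[N]$ and $D\subseteq\Omega$, define
$$R_I=G\cap\bigcup_{i\in I}A_i,\qquad F(D)=|D\cap S^+|-\frac{|D\cap S^-|}{128}.$$
The procedure draws $I$ with probability proportional to $N^{-|I|}2^{F(R_I)}$ and returns $R_I$.

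**Lemma 5.** *$\mathtt{Prune}$ transmits at most $m\lambda+p_-mP(G)$ samples in expectation. Its output $G'\subseteq G$ satisfies*
$$m\,\mathbb EP(G')\lesssim\frac{p_+m\lambda+1}{p_-}.\tag{6}$$
*For each $A$ in the list, the set $D=(A\cap G)\setminus G'$ satisfies*
$$\mathbb E\gamma(D)\le\frac{p_-}{8p_+}\,\mathbb E\delta(D)+\frac{4\log_2(N+1)}{p_+m}.\tag{7}$$

The last two calls to $\mathtt{Prune}$ need a list that contains a two-sided approximation of $A^*$. The procedure $\mathtt{List}(G_2)$ collects three samples, each from $m$ nodes at rate $\mathbf 1_{G_2}/\kappa$. For each sample and each trace of $\mathcal C$ on it, it picks one set of $\mathcal C$ with that trace. It returns all majorities of three such sets, one from each sample.

**Lemma 6.** *Steps 4–6 of Algorithm 1 transmit $O(\kappa(\kappa+T)V)$ samples in expectation, and*
$$m\,\mathbb EP(R)\lesssim\kappa^2V,\qquad m\,\mathbb E\Gamma(A^*\setminus R)\lesssim m\xi+\kappa V.$$

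Lemmas 5 and 6 are proved in Appendix D.

### D. The final model [$\mathtt{Fit}$]

Every region above is empty or is obtained from finitely many sets $A_h$ by unions and intersections. Therefore $R=\{(x,t):t<r(x)\}$ for some function $r$ with values in the grid. Define the truncated models
$$h^R(x)=\begin{cases}h(x)&\text{if }\mathrm{dist}(h(x),f(x))\le r(x),\\ f(x)&\text{otherwise.}\end{cases}$$
Where $r(x)>0$, put
$$\varphi_h(z)=\frac{\ell(h^R,z)-\ell(f,z)}{r(x)}\in[-1,1].$$
$\mathtt{Fit}(R)$ collects $S$ from $m$ nodes at rate $\mathbf 1_R$. It finds $h\in\mathcal H$ for which $\sum_{z\in S}\varphi_h(z)$ is within 1 of its infimum, and it returns $\widehat f=h^R$.

**Lemma 7.** *Given $R$,*
$$\mathbb EL(\widehat f)-L(h^*)\le2\Gamma(A^*\setminus R)+O\big(\sqrt{vP(R)/m}+1/m\big).$$

The proof is in Appendix E.

**Remark 2 (Computation).** Outside the regime of Remark 1, Theorem 1 is information-theoretic. The lists can have size exponential in $v$. We do not claim that the agent's steps, or the rules it announces, can be evaluated efficiently.

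## V. How many samples must be transmitted

A protocol has *budget $k$ on $\mathcal P_\eta$* if $\mathbb EN_{\rm tx}\le k$ for every $P\in\mathcal P_\eta$. The following bounds hold for any finite number of nodes, and they account for the information carried by silence.

**Theorem 2.** *Consider binary classification. Let $k\ge1$ and $0<\eta\le1/4$.*

*(i) For every class of VC dimension $v\ge2$, every protocol with budget $k$ on $\mathcal P_\eta$ has expected excess risk $\gtrsim\eta\min\{1,\sqrt{v/k}\}$ for some $P\in\mathcal P_\eta$.*

*(ii) For every $v\ge3$, there is a class of VC dimension at most $v$ for which every protocol with budget $k$ on $\mathcal P_0$ has expected risk at least $20^{-\lceil8k/\lfloor v/3\rfloor\rceil}$ for some $P\in\mathcal P_0$.*

*(iii) For every $v\ge1$, there is a class of VC dimension $v$ for which every protocol with budget $k$ on $\mathcal P_\eta$ and output in $\mathcal H$ has expected excess risk $\gtrsim\min\{\eta,\sqrt{\eta v/k}\}$ for some $P\in\mathcal P_\eta$.*

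The proof is in Appendix F. Part (i) uses the hard distributions of [24], which are also used in [3].

**Corollary 1.** *There is a universal constant $C$ such that the following holds. Take any binary class of VC dimension $v\ge2$, and any $\eta\in(0,1/4]$, $n\ge v$ and $k\ge Cv\log^2(2n/v)$. The minimax expected excess risk on $\mathcal P_\eta$, with $n$ nodes and budget $k$, is*
$$\asymp\ \sqrt{\frac{\eta v}n}+\frac vn+\eta\sqrt{\frac vk}.$$

*Proof.* The lower bound combines (1) and Theorem 2(i). For the upper bound, apply Theorem 1 to the first $n'=\min\{n,\lfloor ck/\eta\rfloor\}$ nodes. If $c$ is small and $C$ is large, then $n'\ge v$ and the budget is met. The excess risk is $\lesssim\sqrt{\eta v/n}+v/n+\eta\sqrt{v/k}+\eta v/k$, and the last term is dominated by the one before it. ∎

**Remark 3 (General losses).** Theorem 1 does not extend to all bounded losses. The instance in part (iii) can be written with a parameter $\mathbf w$ in a product of $v$ simplices and the linear loss $\ell(\mathbf w,(j,i))=\mathbf w_{j,i}$. Each $\mathbf w$ defines a random member of $\mathcal H$ with the same expected risk, so the lower bound still applies. This loss is convex and smooth, and its gradient is Lipschitz in a one-hot encoding of the data. Thus the assumptions of [1] alone do not guarantee the savings of Theorem 1.

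**Remark 4 (The remaining gap).** The upper and lower bounds on transmissions in Table I match when $\eta\lesssim\varepsilon$ and when $\eta\gtrsim\varepsilon\log(1/\varepsilon)$. In between they differ by a factor of at most $O(\sqrt{\log(1/\varepsilon)})$, which we leave open. The number of nodes is optimal in all regimes.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1(i).** Let $S'$ be an independent copy of $S$. By Jensen's inequality, the left side is at most $\mathbb E\sup_AX_A$, where $X_A=|A\cap S'|-2|A\cap S|$.

Pair the $i$-th draws of the two samples, including blanks, and condition on the unordered pairs. The pairs contribute independently to $X_A$. Each contribution is $0$, or $-2$, or uniform on $\{1,-2\}$. Since $e^{0.4}+e^{-0.8}<2$, the conditional expectation of $e^{0.4X_A}$ is at most one.

It follows that the conditional expectation of $\sup_AX_A$ is at most $2.5\ln\Pi$, where $\Pi$ is the number of traces on $S\cup S'$. Sauer's lemma, Jensen's inequality and $\mathbb E(|S|+|S'|)=2m|\mu|$ give the first bound. The second follows from $1+\ln(1+u)\le\alpha(1+u)+\ln(1/\alpha)$. ∎

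**Proof of Lemma 1(ii).** Put $p(\omega)=\Pr(\omega\in A)$. For $j\ge0$, let $Q_j=\{2^{-j-1}<p\le2^{-j}\}$ and $q_j=m\mu(Q_j)$. Apply part (i) to the restriction of $\mu$ to $Q_j$, with $\alpha=2^{-j}/24$:
$$2^{-j-1}q_j\le m\,\mathbb E\mu(A\cap Q_j)\le2\,\mathbb E|A\cap S|+2^{-j-2}q_j+3v\ln(24e2^j).$$
Hence $q_j\lesssim2^j(\mathbb E|A\cap S|+(j+1)v)$. By independence,
$$m\,\mathbb E\mu(A\cap A')=m\int p^2\,d\mu\le\sum_j4^{-j}q_j\lesssim\mathbb E|A\cap S|+v.\qquad∎$$

**Proof of Lemma 2.** Let $\Psi(u)=\int_{-\infty}^u\min\{1,2^a\}\,da$.

At a point of $U_s$, the value $u_s$ rises by $7/8$, so $\Psi$ rises by at most $\frac782^{7/8}w_s\le(2-\frac1{16})w_s$. At any other point, $u_s$ falls by $1/8$, so $\Psi$ falls by at least $\frac182^{-1/8}w_s\ge w_s/16$. Summing over $s$ gives
$$\Psi(u_{T+1})+\frac1{16}\sum_sw_s\le\frac{2^{-T/8}}{\ln2}+2\sum_sw_s\mathbf 1_{U_s}.$$
We have $\Psi\ge0$ everywhere, and $\Psi(u_{T+1})\ge u_{T+1}\ge T/4$ on the majority set. Integrating against $P$ proves the lemma. ∎

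## Appendix B: Proof of Lemma 3

**The median.** If $g$ is the median of $h_1,\dots,h_T$, then
$$\{(z,t):t<\ell(g,z)/3\}\subseteq\mathrm{Maj}(E_{h_1},\dots,E_{h_T}).\tag{8}$$
Indeed, outside the right side, more than half of the predictions are within $t$ of $y$. A ball of radius $2t$ around one of them contains them all. So the ball of the median has radius at most $2t$, and it contains one of these predictions. Hence $\ell(g,z)\le3t$.

**One call to $\mathtt{Boost}$.** For each fixed $h$, the minimized objective has expectation at most $2mL(h)$. Therefore
$$\mathbb E\big(|U_s\cap S_0|+T|U_s\cap S_s|\big)\le2mL^*.\tag{9}$$
In step 2 of $\mathtt{Pilot}$, this also holds conditionally on $g_0$.

Apply Lemma 1(i) to $S_s$, conditionally on the past, with $\alpha=1/384$. Together with (9), this gives
$$\mathbb E(w_sP)(U_s)\le\tfrac1{64}\mathbb E|w_sP|+O(L^*+vT/m).$$
Substitute this in Lemma 2 and move the terms $\mathbb E|w_sP|$ to the left. Using (8), the output $g$ satisfies
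$$\mathbb EL(g)+\frac1T\sum_s\mathbb E|w_sP|\lesssim L^*+\frac{vT}m.$$
The call transmits $\frac mT\sum_s\mathbb E|w_sP|\lesssim mL^*+vT$ samples in expectation. Each of the five other collections in $\mathtt{Pilot}$ has expected size at most $m\sum_{i\le2}\mathbb EL(g_i)$. This proves the bound on transmissions.

**The risk.** Write $\ell_i=\ell(g_i,z)$, $\underline\ell=\min_{i\le2}\ell_i$ and $\overline\ell=\max_{i\le2}\ell_i$.

Condition on $g_0$. Let $A$ be a uniformly chosen set $U_s$ from the run that produces $g_1$, and choose $A'$ in the same way for $g_2$. These are independent copies. By (8), a point with $t<\underline\ell/3$ lies in $E_{g_0}$, and it lies in $A\cap A'$ with probability at least $1/4$ over the two choices. Apply Lemma 1(ii) with $\mu=\mathbf 1_{E_{g_0}}P$ and the sample $S_0$. With (9), it yields
$$\mathbb E\,\underline\ell\lesssim L^*+v/m.\tag{10}$$

Next condition on $Q=\{t<\overline\ell\}$. The three minimizers of step 3 are independent copies, and each satisfies $\mathbb E|E_h\cap S|\le mL^*$. By (8), a point of $Q$ with $t<\ell_3/3$ lies in at least two of their sets $E_h$. Lemma 1(ii) with $\mu=\mathbf 1_QP$ gives
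$$\mathbb E\min\{\ell_3,\overline\ell\}\lesssim L^*+v/m.\tag{11}$$

The triangle inequality gives $\Delta\le2\overline\ell$ and $\ell_0\le\underline\ell+\Delta$. There are two cases.

- If $\mathrm{dist}(g_3(x),g_0(x))\le2\Delta$, then $\ell(f,z)=\ell_3\le\ell_0+2\Delta\le5\overline\ell$.
- Otherwise $\ell(f,z)=\ell_0\le\overline\ell$, and $\ell_3>2\Delta-\ell_0\ge\ell_0-2\underline\ell$.

In both cases, $\ell(f,z)\le2\underline\ell+5\min\{\ell_3,\overline\ell\}$. Now apply (10) and (11). ∎

## Appendix C: Proof of Lemma 4

**Size of the region.** The total weight starts at 1 and stays positive. A promotion adds less than 1 to it, and a demotion removes at least $\beta$. The expected number of promotions is at most $m\lambda$. By (4), the expected number of demotions is therefore at most
$$(1+m\lambda)/\beta\lesssim\kappa(\kappa+T)V.$$

Each sample is independent of its node's current set, and $U_s$ is a uniformly chosen current set. So the expected number of demotions equals $\frac m{\kappa T}\sum_s\mathbb E(w_sP)(U_s)$. Multiplying Lemma 2 by $m/T$, we obtain
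$$m\,\mathbb EP(G_1)+\frac mT\sum_s\mathbb E|w_sP|\lesssim\kappa^2(\kappa+T)V.$$
The expected number of transmissions, including those of $\mathtt{Cand}$, is at most
$$m\lambda+\frac{3m}{\kappa T}\sum_s\mathbb E|w_sP|\lesssim\kappa(\kappa+T)V.$$

**Coverage.** Let $C_s^*$ be the candidate for $B^*$ in round $s$. Let $N_+$ and $N_-$ count the promotions and demotions that change $\theta_{B^*}$. By (5) with $m'=m/T$,
$$\mathbb EN_-\le\frac m{\kappa T}\sum_s\mathbb E(w_sP)(C^*_s)\lesssim\frac{m\lambda}\kappa+vT\le(\kappa+T)V.$$

The weight $\theta_{B^*}$ is doubled only when it is below 1, so it never exceeds 2. Also $-\log_2(1-\beta)\le2\beta$, because $\beta\le1/2$. Hence
$$N_+\le1+\log_2|\mathcal B|+2\beta N_-.$$
Taking expectations and using (4),
$$\frac mT\sum_s\mathbb E\gamma(C^*_s\setminus U_s)=\mathbb EN_+\lesssim\kappa V.$$

A point outside $G_1$ is missed by more than half of the sets $U_s$. By (5),
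$$\gamma(A^*\setminus G_1)\le\frac2T\sum_s\gamma(A^*\setminus U_s)\le4\xi+\frac2T\sum_s\gamma(C^*_s\setminus U_s).$$
The last two displays prove the lemma. ∎

## Appendix D: Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** The bound on transmissions is immediate. Let $W(I)=N^{-|I|}2^{F(R_I)}$ and $Z=\sum_IW(I)$, and let $\pi=W/Z$.

*Stability.* Let $D_I\subseteq G$ be any sets indexed by $I$ that do not depend on the collected samples. We claim that
$$\tfrac14\,p_+m\,\mathbb E\gamma(D_I)\le\mathbb E|D_I\cap S^+|\le4\,p_+m\,\mathbb E\gamma(D_I),\tag{12}$$
and that the same holds for $p_-$, $\delta$ and $S^-$.

Let $\pi_i$ be the distribution obtained when the message of node $i$ is replaced by a blank. Restoring the message multiplies all weights by factors in $[1,2]$, or all weights by factors in $[1/2,1]$. Hence $\pi_i/2\le\pi\le2\pi_i$. Since $\pi_i$ is independent of node $i$,
$$\mathbb E\sum_I\pi_i(I)\,\mathbf 1\{\text{node }i\text{ sends a positive sample in }D_I\}=p_+\,\mathbb E\sum_I\pi_i(I)\gamma(D_I).$$
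Replacing $\pi_i$ by $\pi$ changes each side by a factor of at most two. Summing over $i$ proves (12). The negative case is identical.

*Proof of (6).* We have $Z\ge W(\emptyset)=1$, so
$$\sum_I\pi(I)2^{-F(R_I)}=\frac{(1+1/N)^N}Z\le e.$$
Jensen's inequality gives $\mathbb EF(G')\ge-2$. Thus $\mathbb E|G'\cap S^-|\le128(p_+m\lambda+2)$. By (12),
$$p_-m\,\mathbb E\delta(G')\le512(p_+m\lambda+2).$$
Adding $\gamma(G')\le\lambda$ and using $p_-\le p_+$ gives (6).

*Proof of (7).* Let $A=A_j$ and $D_I=(A\cap G)\setminus R_I$. The quantity $W(I)2^{F(D_I)}$ equals $W(I)$ if $j\in I$, and it equals $N\,W(I\cup\{j\})$ otherwise. Summing over $I$,
$$\sum_I\pi(I)2^{F(D_I)}\le N+1.$$
By Jensen's inequality,
$$\mathbb E|D_I\cap S^+|\le\log_2(N+1)+\tfrac1{128}\mathbb E|D_I\cap S^-|.$$
Applying (12) to both counts gives
$$p_+m\,\mathbb E\gamma(D_I)\le4\log_2(N+1)+\tfrac18p_-m\,\mathbb E\delta(D_I).\qquad∎$$

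**Proof of Lemma 6.** We apply Lemma 5 conditionally on the past, and use (4) throughout.

*Step 4.* By Lemma 4, the expected number of transmissions is at most $m\lambda+3m\,\mathbb EP(G_1)/\kappa\lesssim\kappa(\kappa+T)V$. By (6),
$$m\,\mathbb EP(G_2)\lesssim\kappa^3V.$$
Let $C^*$ be the candidate for $B^*$ in this step. By (7) and (5),
$$m\,\mathbb E\gamma\big((C^*\cap G_1)\setminus G_2\big)\lesssim\frac m\kappa\,\mathbb EP(C^*\cap G_1)+\kappa v\lesssim\kappa V.$$
Together with Lemma 4 and $\gamma(A^*\setminus C^*)\le2\xi$, this yields
$$m\,\mathbb E\gamma(A^*\setminus G_2)\lesssim m\xi+\kappa V.\tag{13}$$

*Step 5.* Each of the three samples has expected size $O(\kappa^2V)$. Let $N$ be the length of $\mathcal A$. By Sauer's lemma and Jensen's inequality,
$$\mathbb E\log_2(N+1)\lesssim v\ln(e+\kappa^2V/v)\lesssim\sqrt\kappa\,V.\tag{14}$$

Let $A^\circ\in\mathcal A$ be the majority of the three sets chosen for the traces of $A^*$. It differs from $A^*$ only where at least two of these sets do. Apply Lemma 1(ii) to the family $\{A\triangle A^*:A\in\mathcal C\}$, which has VC dimension at most $v$, with $\mu=\mathbf 1_{G_2}P/\kappa$. The empirical term vanishes, so
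$$m\,\mathbb EP\big((A^\circ\triangle A^*)\cap G_2\big)\lesssim\kappa v.\tag{15}$$

*Step 6.* By (6), $m\,\mathbb EP(G_3)\lesssim\kappa^{5/2}V$ and $m\,\mathbb EP(R)\lesssim\kappa^2V$. The expected number of transmissions in the two calls is at most
$$2m\lambda+\kappa^{-1}m\,\mathbb EP(G_2)+\kappa^{-1/2}m\,\mathbb EP(G_3)\lesssim\kappa^2V.$$
The set $G_2\setminus R$ is the disjoint union of $G_2\setminus G_3$ and $G_3\setminus R$. Apply (7) to $A^\circ$ in both calls. Since $p_-\le p_+=\kappa^{-1/2}$, inequality (14) gives
$$m\,\mathbb E\Gamma\big((A^\circ\cap G_2)\setminus R\big)\lesssim\kappa V.\tag{16}$$

Finally, $-P\le\Gamma\le\gamma\le P$ and $R\subseteq G_2$. Therefore
$$\Gamma(A^*\setminus R)\le\gamma(A^*\setminus G_2)+P\big((A^\circ\triangle A^*)\cap G_2\big)+\Gamma\big((A^\circ\cap G_2)\setminus R\big).$$
Now add (13), (15) and (16). ∎

## Appendix E: Proofs of Lemma 7 and Theorem 1

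**Proof of Lemma 7.** We first show that
$$L((h^*)^R)-L(h^*)\le2\Gamma(A^*\setminus R).\tag{17}$$
Fix $z$ and write $d=d_{h^*}(x)$ and $r=r(x)$. We compare the contributions of $z$ to the two sides, after integrating over $t$.

If $d\le r$, both contributions are zero. Otherwise $r\le d/2$, because both numbers lie in the grid, and $(h^*)^R(x)=f(x)$. The section of $A^*\setminus R$ is then the interval of thresholds from $r$ to $d$. There are two cases.

- If $8\ell(f,z)\ge d$, the whole interval is positive. The right side receives $2(d-r)\ge d$, while $\ell(f,z)-\ell(h^*,z)\le d$.
- If $8\ell(f,z)<d$, the right side receives at least $-d/4$, while
$$\ell(f,z)-\ell(h^*,z)\le2\ell(f,z)-\mathrm{dist}(h^*(x),f(x))<\frac d4-\frac d2=-\frac d4.$$

This proves (17).

Next, integration over $t$ gives $\mathbb E[\varphi_h\mathbf 1_R]=L(h^R)-L(f)$. Fix $u\in(-1,1)$. Whether $\varphi_h(z)>u$ is determined by the two tests
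$$\ell\big(h,(x,f(x))\big)>r(x),\qquad\ell(h,z)>\ell(f,z)+u\,r(x).$$
So the sets $\{\varphi_h>u\}$ have at most $(e(1+N/v))^{2v}$ traces on $N$ points, and their VC dimension is $O(v)$.

Write $\varphi_h=-1+\int_{-1}^1\mathbf 1\{\varphi_h>u\}\,du$. Symmetrization and (2) give
$$\mathbb E\sup_h\Big|\sum_{z\in S}\varphi_h(z)-m\big(L(h^R)-L(f)\big)\Big|\lesssim\mathbb E\sqrt{v|S|}\le\sqrt{vmP(R)}.$$
It follows that $\mathbb EL(\widehat f)\le L((h^*)^R)+O(\sqrt{vP(R)/m}+1/m)$. Combine this with (17). ∎

**Proof of Theorem 1.** Condition on $f$ and $S_a$. Lemmas 6 and 7, with Jensen's inequality and $v\le V$, give
$$m\big(\mathbb EL(\widehat f)-L(h^*)\big)\lesssim m\xi+\kappa V.$$
Step 2 transmits $|S_a|\le\kappa^2V$ samples, and step 7 transmits $m\,\mathbb EP(R)$ in expectation. By Lemmas 4 and 6, steps 2–7 together transmit $O(\kappa^2V+\kappa VT)$ samples in expectation.

Now average over $S_a$. Its size is binomial with parameters $m$ and $\lambda$. Put $K^2=\mathbb E\kappa^2=1+m\lambda/v$. The binomial bound $m\lambda\,\mathbb E(1+|S_a|)^{-1}\le1$ gives $\mathbb EV\le2v$. Also $\mathbb E[\kappa^2V]=vK^2+m\lambda\le2K^2v$. By the Cauchy–Schwarz inequality, $\mathbb E[\kappa V]\le2Kv$.

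Apply Lemma 1(i) to $\{A^*\setminus A:A\in\mathcal C\}$ and $S_a\sim\gamma^m$. The sets in the definition of $\xi$ miss $S_a$, so
$$m\,\mathbb E\xi\lesssim v\ln(eK)\le Kv.$$

Hence, given $f$, steps 2–7 transmit $O(K^2v+KvT)$ samples in expectation, and
$$\mathbb EL(\widehat f)-L(h^*)\lesssim Kv/m.$$
This holds for every admissible $h^*$, and the infimum of their risks is at most $L^*$.

Finally, Lemma 3 and $\lambda\le8L(f)$ give $\mathbb EK^2\lesssim1+mL^*/v$. Hence $\mathbb EK\lesssim1+\sqrt{mL^*/v}$. Add the transmissions of $\mathtt{Pilot}$, and recall that $m\asymp n$ and $T\asymp\log(2n/v)$. The last inequality of the theorem follows from $2\sqrt{L^*nv}\,T\le L^*n+vT^2$. ∎

## Appendix F: Proof of Theorem 2

Let $\mathsf T_P$ be the law of everything the agent observes, including its own randomness.

**Lemma 8.** *Let $P'=(1+\phi)P$ be a probability measure with $\phi\ge-1/2$. Then*
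$$\mathrm{KL}(\mathsf T_P\|\mathsf T_{P'})\le2\,\mathbb E_P\sum_{i\text{ transmits}}\Big(\phi(z_i)^2+\int\phi^2dP\Big).$$

*Proof.* Fix the past, and hence the next rule $a$. Put $p=\int a\,dP$. Let $Q$ and $Q'$ be the laws of the next message, counting silence as a message. Since $Q'\ge Q/2$,
$$\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')\le2\chi^2(Q'\|Q)=2\int a\phi^2dP+\frac{2\big(\int a\phi\,dP\big)^2}{1-p}.$$
The last term is absent if $p=1$. Because $\int\phi\,dP=0$,
$$\Big(\int a\phi\,dP\Big)^2=\Big(\int(a-p)\phi\,dP\Big)^2\le p(1-p)\int\phi^2dP.$$
Sum over the nodes by the chain rule. ∎

In particular, let $P_\alpha=(1+\phi_\alpha)P$ be alternatives as in the lemma, and suppose that $\mathbb E_PN_{\rm tx}\le k$. Then
$$\sum_\alpha\phi_\alpha^2\le\Lambda\text{ everywhere}\quad\Longrightarrow\quad\sum_\alpha\mathrm{KL}(\mathsf T_P\|\mathsf T_{P_\alpha})\le4\Lambda k.\tag{18}$$

**Proof of (i).** Let $x_0,\dots,x_b$ be shattered, where $b=v-1$. Put $\tau=\frac19\min\{1,\sqrt{b/k}\}$. For $\sigma\in\{\pm1\}^b$, let $P_\sigma$ give mass $1-2\eta$ to $(x_0,0)$. Let it give mass $2\eta/b$ to each other $x_j$, with label 1 having probability $(1+\tau\sigma_j)/2$. Then $P_\sigma\in\mathcal P_\eta$. Predicting the less likely label at $x_j$ costs $2\eta\tau/b$ in excess risk.

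Flipping $\sigma_j$ corresponds to a function $\phi_j\ge-1/2$ that is supported on $x_j$, with $|\phi_j|\le3\tau$. By (18), the divergence between neighboring transcripts is at most $36\tau^2k/b\le1/2$ on average. By Pinsker's inequality, their total variation distance is at most $1/2$ on average.

For uniform $\sigma$ and $j$, the prediction at $x_j$ is thus wrong with probability at least $1/4$. The average excess risk is at least $\eta\tau/2$. ∎

**Proof of (ii).** Put $b=\lfloor v/3\rfloor$ and $\mathcal X=[b]\times[0,1]^{\mathbb N}$. For $\theta=(\theta_1,\dots,\theta_b)$ with $\theta_j\in[0,1]^{\mathbb N}$, let $h_\theta(j,x)$ be the parity of the length of the longest common prefix of $x$ and $\theta_j$. Set it to 0 if $x=\theta_j$.

*Dimension.* Take four points in one block. Their labels are determined by the subset that agrees longest with $\theta_j$, together with one parity bit. The possible subsets are pairwise nested or disjoint, so there are at most seven of them. There are thus at most $14<16$ patterns. Hence the VC dimension of the class is at most $3b\le v$.

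*Distributions.* Draw all coordinates of $\theta$ independently and uniformly. A sample of *level $l$ in block $j$* copies the first $l$ coordinates of $\theta_j$, has fresh uniform coordinates afterwards, and has label $l\bmod2$. It agrees with $h_\theta$ almost surely.

Put $J=\lceil8k/b\rceil$. For $p\in[J]$, call levels $2p-1$ and $2p$ the *$p$-th pair*. In each block, give each of these two levels probability $c_p=c\,20^{-p}/b$, where $c\in[9.5,10]$ normalizes the total.

Generate each node's block, level, fresh coordinates and transmission coin independently of $\theta$. All probabilities below include the choice of $\theta$.

*Pairs are rarely skipped.* Fix $j$ and $p$. In the *$p$-censored run*, the nodes of block $j$ in pairs $p,\dots,J$ are forced to be silent. This run depends on $\theta_j$ only through its first $2p-2$ coordinates. Call a silenced node *flagged* if its coin would have made it transmit under the rule of the censored run. The real and censored runs agree until the first flagged node.

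Let $l'$ be a level in a pair $p'>p$, and let $l$ be the level of pair $p$ with the same parity. Let $N_i$ be the event that no node before $i$ is flagged at level $l$.

Condition on the agent's randomness, the randomness of the nodes before $i$, the vectors $\theta_{j'}$ for $j'\ne j$, and the first $l$ coordinates of $\theta_j$. This determines $N_i$ and the rule at node $i$ in the censored run. The later coordinates of $\theta_j$ remain independent and uniform. So samples of levels $l'$ and $l$ have the same conditional law, and
$$\Pr(N_i,\ i\text{ is flagged at level }l')=\frac{c_{p'}}{c_p}\Pr(N_i,\ i\text{ is flagged at level }l).$$
The events on the right are disjoint for different $i$. Summing over $i$ and $l'$, the first flagged node belongs to a pair beyond $p$ with probability at most $2\sum_{q\ge1}20^{-q}=2/19$.

Let $\pi_j$ be the probability that the real run transmits a sample from pair $J$ of block $j$. It follows that, for each $p\le J$, the real run transmits a sample from pair $p$ of that block with probability at least $\pi_j-2/19$. Thus $k\ge J\sum_j(\pi_j-2/19)$, and
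$$\frac1b\sum_j\pi_j\le\frac2{19}+\frac18<\frac14.$$

*The last pair is not learned.* The output of the $J$-censored run is independent of the coordinates of $\theta_j$ beyond $2J-2$. Averaged over those coordinates, the two levels of pair $J$ have the same feature distribution and opposite labels. So the sum of the two error rates of this output has mean 1.

That sum is at most 2, and the real output equals the censored one with probability at least $1-\pi_j$. Therefore
$$\mathbb EL(\widehat f)\ge c_J\sum_j(1-2\pi_j)\ge\frac{bc_J}2\ge20^{-J}.\qquad∎$$

**Proof of (iii).** Put $M=\lceil1/\eta\rceil\ge4$ and $\mathcal X=[v]\times[M]$, and let all labels be 0. Let $\mathcal H$ consist of the indicators of sets with exactly one point in each block $\{j\}\times[M]$. Its VC dimension is $v$.

Put $\tau=\frac14\min\{1,\sqrt{vM/k}\}$. Let $\phi_{j,i}$ equal $\tau(1/M-\mathbf 1_{\{(j,i)\}})$ on block $j$ and 0 elsewhere. Then $\sum_{j,i}\phi_{j,i}^2\le\tau^2$ everywhere.

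For $\theta\in\{0,\dots,M\}^v$, start from the uniform distribution and multiply it by $1+\phi_{j,\theta_j}$ on each block with $\theta_j\ne0$. The result $P_\theta$ has $L^*\le1/M\le\eta$. In a block with $\theta_j\neq0$, choosing any point other than $(j,\theta_j)$ costs $\tau/(vM)$.

Draw the $\theta_j$ independently, equal to 0 with probability $1/2$ and otherwise uniform on $[M]$. For each $\theta$, apply (18) to all alternatives that change one zero coordinate $\theta_j$ to some $i\in[M]$. Averaging over $\theta$, the divergence between $\theta_j=0$ and $\theta_j=i$ is at most $8\tau^2k/(vM)\le1/2$, on average over $j$, $i$ and the other coordinates. The average total variation distance is thus at most $1/2$.

When $\theta_j=0$, the output contains $(j,i)$ with probability $1/M$ on average over $i$. When $\theta_j=i$, it therefore does so with average probability at most $1/M+1/2\le3/4$. The average excess risk is at least
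$$v\cdot\frac12\cdot\frac14\cdot\frac\tau{vM}\gtrsim\min\Big\{\eta,\sqrt{\frac{\eta v}k}\Big\}.\qquad∎$$
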